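# Accelerated Resource Allocation in Overlay Multicast with Strongly Concave Utilities and Unknown, Time-Varying Delays

Claude

*Autonomous unpublished manuscript*

## Abstract

Cui, Xue and Nahrstedt proposed a price algorithm that maximizes aggregate utility in overlay multicast under capacity and data constraints. Their asynchronous theorem needs a network-wide delay bound and a sufficiently small step size, and gives no rate. We give an algorithm that needs no information about delays and tolerates lost, duplicated and reordered messages. Assume that the utilities are strongly concave and that optimal prices exist. After $t$ update slots, the utility error, dual gap and squared rate error of its averaged output are $O(\sum_e W_e(q_e\Lambda_e/t)^2)$. The sum runs over the channels joining flows to constraints. The weight $W_e$ is independent of the delays, and $q_e$ is the peak staleness of the freshest message on channel $e$ alone. The factor $\Lambda_e$ is at most $2+\ln q_e$, and is bounded unless that staleness jumps suddenly. Constraint violations obey a similar bound. For constant delays, we construct networks on which no algorithm communicating along the channels improves the rate-error bound by more than a constant factor. Without strong concavity, a variant has utility error and dual gap of order $\sum_e q_e/t$, with other weights.

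## I. Introduction

### A. Motivation

An overlay multicast session delivers a stream through a tree of unicast flows. The flows compete for physical links, and no host can forward faster than it receives. Cui, Xue and Nahrstedt [1] priced both restrictions, extending the method of Low and Lapsley [2]. They showed that, for a small enough step size, every limit point of the resulting iteration is primal-dual optimal. Their Theorem 1 treats synchronous updates, and their Theorem 2 treats delays bounded by one global constant.

In an overlay, prices travel between end hosts. Some of these paths are short, others cross continents, and any of them may drop messages or stall. A guarantee based on the worst delay charges the whole session for its worst path.

### B. Challenges

Synchronous price algorithms can be accelerated to a dual gap of $O(1/t^2)$ [3]. For asynchronous dual decomposition, an $O(1/t)$ rate is known when the step size is tuned to the largest delay [4]. Guarantees that depend on individual delays are known when update periods are prescribed [7], or when each delay has a known bound [8].

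We want acceleration and dependence on individual delays together, when delays are unknown and change arbitrarily. The obstacle is that an accelerated method reuses a stale value with ever larger weight. Waiting for a fresh value avoids this, but passes one channel's delay on to all the others.

### C. Contributions

Our algorithm never reuses information. Agents exchange *parcels*, each of which is spent once, and an agent that runs out creates a new one. We assume throughout that optimal prices exist, and prove the following.

1. For strongly concave utilities, each channel contributes $O(W_e(q_e\Lambda_e/t)^2)$ to the error, in every execution (Theorem 1). The rates converge whenever $q_e=o(t)$ on all channels. A channel that delivers nothing contributes only $O(W_e)$.
2. For merely concave utilities, a variant has a similar bound that is linear in $q_e/t$ (Theorem 2).
3. Slots can be paced by a common clock, by drifting clocks with polling, or by waiting with no clock (Corollary 1). The first two choices keep the per-channel dependence in real time. The third covers the asynchronous model of [1], and all finite delays.
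4. For constant delays, the rate-error bound of Theorem 1 is optimal in the worst case, up to a constant factor, among algorithms that communicate along channels (Theorem 3).

To our knowledge, Theorem 1 is the first accelerated guarantee with per-channel dependence under unknown, time-varying delays. It concerns a new algorithm, whose output is a time average and is feasible only up to the stated violation.

Sec. II gives the model and Sec. III the local optimization problems. Sec. IV states the algorithm and its guarantees. Sec. V treats pacing and Sec. VI the lower bound. Secs. VII and VIII discuss related work and conclude. The proofs are in the appendices.

## II. Network Model

Let $\mathcal F$ be the set of flows and $x_f$ the rate of flow $f$. Every flow uses at least one link. A link $l$ of capacity $c_l$, used by a nonempty set $\mathcal F(l)$ of flows, imposes the *capacity constraint* $\sum_{f\in\mathcal F(l)}x_f\le c_l$. A flow $f$ with parent $f^p$ imposes the *data constraint* $x_f-x_{f^p}\le0$. We write both kinds as

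$$a_j\cdot x\le b_j,\qquad j\in\mathcal C,\qquad a_{jf}\in\{0,1,-1\}.$$

Flows and constraints are *agents*, run by end hosts as in [1, Sec. V]. A pair $e=(f,j)$ with $a_{jf}\ne0$ is a *channel*. Its two ends $(f,e)$ and $(j,e)$ are *ports*, and each is the *peer* of the other. In a sum over channels or ports, $f$ and $j$ denote the endpoints of $e$, and $a_e=a_{jf}$.

| Notation | Definition |
|---|---|
| $\mathcal E$ | Set of channels |
| $e\ni v$ | Channel $e$ has agent $v$ as an endpoint |
| $n_f$ | Number of channels of flow $f$ |
| $y_e$ | Rate that constraint $j$ allots to $f$ on $e=(f,j)$ |
| $z_{ve}$ | Value at port $(v,e)$: $x_f$ if $v=f$, and $y_e$ if $v=j$ |

*Table I. Notation*

## III. Optimal Resource Allocation

### A. Problem Formulation

With $I_f=[m_f,M_f]$ compact and $I=\prod_fI_f$, the problem is

$$\mathbf P:\quad\text{maximize } U(x)=\sum_fU_f(x_f)\quad\text{over }x\in I,\quad\text{subject to } a_j\cdot x\le b_j\ \ (j\in\mathcal C).$$

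- **A1.** Each $U_f$ is continuous and concave on $I_f$.
- **A2.** For some $\kappa_f>0$ known to flow $f$, the function $U_f(x)+x^2/(2\kappa_f)$ is concave on $I_f$.

### B. Dual Problem

For prices $\mu\ge0$, put

$$L(x,\mu)=U(x)+\sum_j\mu_j(b_j-a_j\cdot x),\qquad D(\mu)=\max_{x\in I}L(x,\mu).$$

The $\mu_j$ are the link prices and relay prices of [1].

- **A3.** $\mathbf P$ has an optimal solution $x^*$, with value $U^*$, and some $\mu^*\ge0$ satisfies $D(\mu^*)=U^*$.

When $\mathbf P$ is feasible, the assumptions of [1] imply A1–A3, because the objective is differentiable and the constraints are linear.

### C. Local Problems

Each flow chooses an initial rate $x_f^0\in I_f$ and sets $\sigma_f=1/(2n_f\kappa_f)$. It gives these two numbers to its constraints when it joins. Define

$$\phi_f(x)=-U_f(x)-\frac{n_f\sigma_f}{2}(x-x_f^0)^2,\qquad \phi_j(y)=\sum_{e\ni j}\frac{\sigma_f}{2}(y_e-x_f^0)^2 .$$

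This transfers half of each flow's curvature to its constraints. By A2, $\phi_f$ is still $n_f\sigma_f$-strongly convex. When $y_e=x_f$ on all channels, the functions $\phi_v$ sum to $-U(x)$.

### D. Example

The step-size range printed in Theorem 1 of [1] needs a correction, since it is computed from signed sums of the matrix of data constraints. Take two flows, the first being the parent of the second, on private links of capacities 1 and 3. Let both utilities be $3x-x^2/2$ on $[1/2,2]$. The printed range is $0<\gamma<1$.

At the optimum both rates are 1, the first link price is 4, the second is 0, and the relay price is 2. Near this point, iteration (21)–(22) of [1] multiplies the deviations of the two positive prices by

$$\begin{pmatrix}1&0\\0&1\end{pmatrix}-\gamma\begin{pmatrix}1&-1\\-1&2\end{pmatrix}.$$

For $\gamma=3-\sqrt5<1$ this matrix has eigenvalue $-1$, so there are non-optimal orbits of period two. Nothing below relies on that range.

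## IV. Distributed Asynchronous Algorithm

### A. Asynchronous Model

Each agent performs *slots* $1,2,\dots$ in order, at arbitrary real times. Phase $k\ge1$ consists of the $T_k=2^{k-1}$ slots numbered $2^{k-1},\dots,2^k-1$. In every slot, each port sends a *report* to its peer. Reports may be delayed, lost, duplicated or reordered in any way, but are not altered. Arithmetic is exact.

Suppose an agent is performing the $i$-th slot of a phase. Let $i'$ be the largest index, within that phase, of a report received at a given port, with $i'=0$ if there is none. The *lag* of the port is $i-i'$. A lost report therefore stops mattering once a later one arrives.

Let $q_{ve,k}$ be the larger of 1 and the peak lag of port $(v,e)$ in phase $k$, and put $q_{ve,0}=1$. Given $t\ge1$, let $K$ be the last phase completed by slot $t$. Taking maxima over both ports of $e$ and over $1\le k\le K$, define

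$$q_e=\max q_{ve,k},\qquad J_e=\max\frac{q_{ve,k}}{q_{ve,k-1}},\qquad \Lambda_e=2+\ln\min\Big\{J_e,\frac t{q_e}\Big\},\qquad\theta_e=\frac{q_e\Lambda_e}{t}.$$

Since $1\le J_e\le q_e\le t$, we have

$$2\le\Lambda_e\le2+\ln q_e,\qquad \frac2t\le\theta_e\le\frac{q_e}{t}\Big(2+\ln\frac t{q_e}\Big)\le2. \tag{1}$$

### B. Link and Relay Price Update

In each slot, every port supplies its agent with a *target* $r_e$ and a *step* $\gamma_e>0$. Constraint $j$ minimizes

$$\phi_j(y)+\sum_{e\ni j}\frac{(y_e-r_e)^2}{2\gamma_e}\qquad\text{subject to}\qquad\sum_{e\ni j}a_ey_e\le b_j .$$

Put $\beta_e=\gamma_e/(1+\sigma_f\gamma_e)$ and $\tilde y_e=\beta_e(\sigma_fx_f^0+r_e/\gamma_e)$. The multiplier and the minimizer are

$$\mu_j=\frac{\big[\sum_{e\ni j}a_e\tilde y_e-b_j\big]^+}{\sum_{e\ni j}\beta_e},\qquad y_e=\tilde y_e-\beta_ea_e\mu_j. \tag{2}$$

### C. Flow Rate Update

Flow $f$ solves a one-dimensional convex problem:

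$$x_f=\arg\min_{x\in I_f}\Big\{\phi_f(x)+\sum_{e\ni f}\frac{(x-r_e)^2}{2\gamma_e}\Big\}. \tag{3}$$

### D. Algorithm

A *parcel* is a triple (count, target, step). Parcels are added and scaled componentwise, and each port keeps a *pool* of them. Let $\bar z^k_{ve}$ be the average of $z_{ve}$ over phase $k$, with $\bar z^0_{ve}=x_f^0$. Each port also stores a number $h$, initially 1. In a phase of length $T$ it uses the weights

$$g_u=\frac16\left[\frac1{(h+u)\big(1+\ln(1+u/h)\big)^2}+\frac1{u\big(2+\ln(T/u)\big)^2}\right],\qquad1\le u\le T. \tag{4}$$

> **Start of phase $k$** (agent $v$, with $T=T_k$). At each port, set the pool, the running total $S$ and the last credited total to $(0,0,0)$. Set $u=0$.
>
> **Each slot.** Steps 1–3 and 5 are performed at every port.
> 1. *Credit.* Among the phase-$k$ totals received, take the one with the largest count. If it is newer than the last credited total, add their difference to the pool and mark it as credited.
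> 2. *Create.* If the pool has count 0, increase $u$ by 1 and put the parcel $\big(1,\ \bar z^{k-1}_{ve},\ 1/(\sigma_fTg_u)\big)$ in the pool.
> 3. *Withdraw.* If the pool has count $\nu$, remove the fraction $1/\nu$ of it. Call the result $(1,r_e,\gamma_e)$.
> 4. *Update.* Apply (2) if $v$ is a constraint, and (3) if $v$ is a flow.
> 5. *Reflect.* Add $(1,\,2z_{ve}-r_e,\,\gamma_e)$ to $S$, and send the report $(k,S)$ to the peer.
>
> **End of phase.** Flows output their average rates over the phase, and constraints their average prices. Each port sets $h=\max\{1,u\}$.

*Table II. Asynchronous algorithm*

A report contains four numbers. Parcels enter the system only in Step 2, and the proof charges the error to these creations. A slow channel creates more parcels, and (4) gives the later ones less influence.

Define

$$W_e=\frac{(\mu_j^*)^2}{\sigma_f}+\sigma_f(x_f^0-x_f^*)^2,\qquad R=\sum_{e}W_e\theta_e^2 .$$

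**Theorem 1.** *Assume A1–A3. There is an absolute constant $C$ such that, in every execution in which all agents perform slots $1,\dots,t$, the phase-$K$ outputs $(\bar x,\bar\mu)$ satisfy:*

*(a)* $\sum_f(\bar x_f-x_f^*)^2/\kappa_f\le CR$;

*(b)* $0\le D(\bar\mu)-U^*\le CR$;

*(c)* $|U(\bar x)-U^*|\le CR$;

*(d)* $[a_j\cdot\bar x-b_j]^+\le C\big(R\sum_{e\ni j}\theta_e^2/\sigma_f\big)^{1/2}$ *for every $j$.*

*If all slots are performed and $q_e=o(t)$ on every channel, then $\bar x\to x^*$ and every limit point of $\bar\mu$ is dual optimal.*

With bounded lags, all four quantities are $O(1/t^2)$. By (1), no channel ever contributes more than $4W_e$ to $R$.

The curvature assumption can be dropped at the price of a slower rate.

**Theorem 2.** *Assume only A1 and A3. Set $\sigma_f=0$, and let Step 2 always create $(1,x_f^0,\gamma_f)$ for a fixed $\gamma_f>0$. Put*

$$R'=\sum_e\frac{q_e}{t}\Big(\gamma_f(\mu_j^*)^2+\frac{(M_f-m_f)^2}{\gamma_f}\Big).$$

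*In every execution in which all agents perform slots $1,\dots,t$,*

$$|U(\bar x)-U^*|\le16R',\qquad D(\bar\mu)-U^*\le4R',\qquad[a_j\cdot\bar x-b_j]^+\le16\Big(R'\sum_{e\ni j}\frac{\gamma_fq_e}{t}\Big)^{1/2}.$$

## V. Protocol Design and Implementation

### A. Assumptions

The theorems count slots. To obtain guarantees in real time, we specify when slots are performed. We treat local computation as instantaneous and consider three rules.

- **P1 (common clock).** Slot $s$ is performed at time $s$. No agent waits.
- **P2 (drifting clocks).** Each local clock starts at 0 and runs at a speed in $[1,\rho]$.
  - From time 0, each port polls its peer, which replies at once with its latest report for every phase it has begun. The next request leaves at the first integer local time after the reply arrives.
  - Let $\alpha$ be the local time elapsed since the last answered request was sent, or since time 0 if there is none.
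  - An agent performs its next slot $s$ as soon as its clock reads at least $s$ and each of its ports has lag at most $1+\alpha$.
- **P3 (no clock).** When activated, an agent performs its next slot if all its ports have lag at most 1.

No rule uses a delay bound or the value of $\rho$.

### B. Protocol Guarantees

**Corollary 1.** *Theorems 1 and 2, under their respective assumptions, apply with the following lags.*

*(i) Under P1, suppose that in every slot $s$ with $\tau_e<s\le t$, both ends of $e$ hold a report from slot $s-\tau_e$ or later, where $\tau_e\ge1$ is an integer. Then $q_e\le\tau_e$. If every report on $e$ takes exactly $\tau_e$, then also $\Lambda_e<3$.*

*(ii) Under P1, suppose that each report on $e$ independently arrives within an integer time $\tau_e\geq 1$ with probability at least $p_e>0$. Then, with probability at least $1-\delta$, every channel has $q_e\le\tau_e+\lceil p_e^{-1}\ln(2|\mathcal E|t/\delta)\rceil$.*

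*(iii) Under P2, all agents have performed slot $t$ by time $t$. If requests on $e$ are answered within time $\tau_e$, then $q_e\le1+\rho(2\tau_e+1)$.*

*(iv) Under P3, $q_e=1$ and $\Lambda_e=2$. If every report eventually arrives and every agent is activated infinitely often, then all slots are performed. If delays and gaps between activations are at most $\Delta$, then slot $t$ is performed by time $2\Delta t$.*

### C. Discussions

Part (ii) allows a constant loss rate and arbitrarily heavy delay tails. Part (iv) covers the models of both theorems in [1]. Rule P3 is a synchronizer [19], so it runs at the speed of the slowest channel.

The gain comes from P1 and P2. Suppose all weights equal $W$, one channel has constant delay $\tau$, and the rest have delay 1. In lock-step, the guarantee at time $t$ is of order $W|\mathcal E|\tau^2/t^2$. Under P1 it is of order $W(|\mathcal E|+\tau^2)/t^2$.

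## VI. Lower Bound

Call an algorithm *channel-based* if each $U_f$ is initially known only to flow $f$ and messages travel only along channels. It may be randomized, know the topology and all delays, and use unlimited messages and computation.

**Theorem 3.** *Fix integers $1\le\tau_1,\dots,\tau_G\le t$ and reals $p_1,\dots,p_G>0$. There is a network whose channels form $G$ groups, messages in group $i$ taking exactly time $\tau_i$, and there is a finite family of utility profiles, with the following properties.*

*The utilities are smooth and increasing, and satisfy A1–A3 with $\kappa_f=1$. In group $i$ we have $p_i^2\le W_e\le7p_i^2$. For every channel-based algorithm, some profile makes its rates at time $t$ satisfy*

$$\mathbb E\sum_f(x_f-x_f^*)^2\ge10^{-4}\sum_eW_e(\tau_e/t)^2 ,$$

*where $\tau_e$ is the delay of channel $e$.*

By Corollary 1(i), the algorithm of Table II attains this bound up to a constant factor without knowing the delays. The network in Theorem 3 depends on $t$, so the theorem does not exclude faster asymptotic convergence on a fixed network.

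## VII. Related Work

The closest accelerated result is that of Zhang and Jaillet [7]. Their $O(1/t^2)$ bound depends on a weighted average of update periods, which are fixed in advance. Even, Hendrikx and Massoulié [8] obtain linear rates governed by local delays, for smooth, strongly convex consensus problems. They use Poisson activations and known delay bounds.

Asynchronous dual methods with delay-dependent steps are analyzed in [4], [5]. The methods of [9] have delay-free parameters, but converge to fixed points that in general only approximate the optimum. Esposito et al. [18] adapt to unknown delays in zero-sum games, at an unaccelerated rate.

Two other kinds of bounds are incomparable with ours. Under error bounds and bounded delays, gradient projection converges linearly, with instance-dependent constants [6]. Synchronous methods for fair and linear packing achieve width-independent bounds [21], [22], whereas our weights depend on the optimal prices.

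Several ingredients of our algorithm are borrowed.

- The reflection is Peaceman–Rachford splitting [10], used on networks in [11], [12].
- Its energy identity is that of wave variables [13], which were applied to optimization with constant delays in [14].
- Filling gaps without reusing old waves appears in teleoperation [15]. Creating a parcel when none is free resembles the delayed-learning reduction of [17].
- Running totals that survive losses come from [16].
- Restarting in phases of doubling length is standard, and Theorem 3 uses an indistinguishability argument in the spirit of [20].

What we add is the pooling of parcels with unequal steps, the creation schedule (4), and the resulting accelerated per-channel bound.

## VIII. Concluding Remarks

For strongly concave utilities, overlay rate allocation can be accelerated with no knowledge of delays, and each channel pays only for its own staleness. Under constant delays, the rate-error bound is worst-case optimal among channel-based algorithms. We do not know whether the factor $\Lambda_e$ is necessary when lags jump suddenly.

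## Appendix A: Proof of Theorem 1

For a vector $z=(x,y)$ of port values, put

$$\Phi(z)=\sum_v\phi_v,\qquad d_e=x_f-y_e,\qquad\|z\|^2=\sum_{(v,e)}\sigma_fz_{ve}^2,$$

where each $\phi_v$ is evaluated at the values of agent $v$. We identify $\xi\in I$ with the port vector that equals $\xi_f$ at both ends of every channel of $f$. By the choice of $K$, we have $t/4<T_K\le t$.

**Lemma 1.** *Let a port create $N$ parcels in phase $k\le K$. Then $\max\{1,N\}=q_{ve,k}$. For the weights (4),*

$$\sum_{u\le N}g_u\le\frac14,\qquad\sum_{u\le N}\frac1{g_u}\le12\,q_e^2\Lambda_e^2 .$$

*Proof.* After the $i$-th slot, the pool has count $i'+u-i\ge0$. So $u\ge i-i'$ always, with equality in any slot where a parcel is created. This proves the first claim. It also shows that $h=q_{ve,k-1}$ during phase $k$.

The function $w\mapsto w(2+\ln(T/w))^2$ is increasing on $(0,T]$. Thus both terms in (4) decrease in $u$, and

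$$6\sum_{u\le T}g_u\le\int_0^\infty\frac{dw}{(h+w)(1+\ln(1+w/h))^2}+\int_0^T\frac{dw}{w(2+\ln(T/w))^2}=1+\frac12 .$$

For $u\le N$ we have $u\le q_e$, $h\le q_e$ and $u/h\le J_e$. The first term of (4) gives

$$1/g_u\le12q_e(1+\ln(1+J_e))^2\le12q_e(2+\ln J_e)^2 .$$

The second gives

$$1/g_u\le6u(2+\ln(t/u))^2\le6q_e(2+\ln(t/q_e))^2 .$$

Hence $1/g_u\le12q_e\Lambda_e^2$, and there are at most $q_e$ terms. ∎

**Lemma 2.** *In the setting of Theorem 1 or Theorem 2, consider a phase of length $T$ that all agents complete. Let $\bar z,\bar\mu,\bar d$ be its averages. For every $\xi\in I$ and $\pi\in\mathbb R^{\mathcal E}$,*

$$\Phi(\bar z)+L(\xi,\bar\mu)+\sum_e\pi_e\bar d_e+\frac12\|\bar z-\xi\|^2\le\frac1T\sum\Big[\frac{(r-\xi_f)^2}{2\gamma}+\frac{\gamma\pi_e^2}{2}\Big], \tag{5}$$

*where the last sum runs over all parcels $(1,r,\gamma)$ created during the phase, at all ports.*

*Proof.* Put $\pi_{fe}=\pi_e$ and $\pi_{je}=-\pi_e$. Define the *energy* of a parcel at port $(v,e)$ by

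$$H_{ve}(\nu,r,\gamma)=\frac{(r-\nu\xi_f+\gamma\pi_{ve})^2}{4\gamma},\qquad H_{ve}(0,0,0)=0 .$$

Every nonempty pool has a positive step, so this is defined for all parcels that occur. The energy is nonnegative and positively homogeneous of degree one. It is also subadditive, because

$$\frac{(w+w')^2}{\gamma+\gamma'}\le\frac{w^2}{\gamma}+\frac{w'^2}{\gamma'} .$$

*One port.* Fix a slot and put $\lambda_{ve}=(z_{ve}-r_e)/\gamma_e$. The withdrawn parcel has target $z_{ve}-\gamma_e\lambda_{ve}$, and the reflected parcel has target $z_{ve}+\gamma_e\lambda_{ve}$. Let $H^{\rm in}$ be the energy of the first at this port, and $H^{\rm out}$ the energy of the second at the peer. These equal

$$\frac{\big((z_{ve}-\xi_f)\mp\gamma_e(\lambda_{ve}-\pi_{ve})\big)^2}{4\gamma_e},$$

with the minus sign for $H^{\rm in}$. Therefore

$$H^{\rm out}-H^{\rm in}=(\lambda_{ve}-\pi_{ve})(z_{ve}-\xi_f). \tag{6}$$

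*One slot.* Optimality in (3) and strong convexity of $\phi_f$ give

$$\phi_f(x_f)-\phi_f(\xi_f)+\sum_{e\ni f}\Big[\lambda_{fe}(x_f-\xi_f)+\frac{\sigma_f}2(x_f-\xi_f)^2\Big]\le0 .$$

The solution (2) satisfies $\sigma_f(y_e-x_f^0)+\lambda_{je}+a_e\mu_j=0$ and $\mu_j\sum_{e\ni j}a_ey_e=\mu_jb_j$. Expanding the quadratic $\phi_j$ about $y$ gives

$$\phi_j(y)-\phi_j(\xi)+\mu_j(b_j-a_j\cdot\xi)+\sum_{e\ni j}\Big[\lambda_{je}(y_e-\xi_f)+\frac{\sigma_f}2(y_e-\xi_f)^2\Big]=0 .$$

Add these relations over all agents, for the same slot number. Use $\Phi(\xi)=-U(\xi)$, the identity $\sum_{(v,e)}\pi_{ve}(z_{ve}-\xi_f)=\sum_e\pi_ed_e$, and (6). The result is

$$\Phi(z)+L(\xi,\mu)+\sum_e\pi_ed_e+\frac12\|z-\xi\|^2\le\sum_{(v,e)}(H^{\rm in}-H^{\rm out}). \tag{7}$$

*One phase.* A pool starts empty. By homogeneity, a withdrawal lowers its energy by exactly $H^{\rm in}$. A credit adds a sum of parcels reflected by the peer. By subadditivity, it raises the pool's energy by at most the sum of their values $H^{\rm out}$. Each reflected parcel is credited at most once.

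Consequently, the total of $H^{\rm in}$ at a port is at most the total of $H^{\rm out}$ produced by its peer, plus the energy created at the port. Summed over the phase, the right side of (7) is thus at most the total created energy.

A created parcel has energy at most $(r-\xi_f)^2/(2\gamma)+\gamma\pi_e^2/2$. The left side of (7) is convex in $(z,\mu)$, so Jensen's inequality gives (5). ∎

**Lemma 3.** *In the setting of Theorem 1 or Theorem 2, let $\pi_e^*=a_e\mu_j^*+\sigma_f(x_f^*-x_f^0)$. If $x\in I$ and $\sum_{e\ni j}a_ey_e\le b_j$ for all $j$, then*

$$\Phi(z)+\sum_e\pi_e^*d_e+U^*\ge\frac12\|z-x^*\|^2 .$$

*Proof.* Expanding the squares gives

$$\Phi(z)+\sum_e\sigma_f(x_f^*-x_f^0)d_e=-U(x)+\sum_e\frac{\sigma_f}2\big[(y_e-x_f^*)^2-(x_f-x_f^*)^2\big]. \tag{8}$$

The hypothesis on $y$ gives

$$\sum_ea_e\mu_j^*d_e\ge\sum_j\mu_j^*(a_j\cdot x-b_j)=U(x)-L(x,\mu^*). \tag{9}$$

By A3, $x^*$ maximizes $L(\cdot,\mu^*)$ on $I$, with value $U^*$. Hence

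$$U^*-L(x,\mu^*)\ge\sum_e\sigma_f(x_f-x_f^*)^2 .$$

Under A2 this follows from $n_f\sigma_f=1/(2\kappa_f)$, and for $\sigma_f=0$ it is immediate. Adding the three relations proves the lemma. ∎

We can now prove **Theorem 1**.

*Proof.* Put $Q(\pi)=192\sum_e\theta_e^2\pi_e^2/\sigma_f$. In phase $k\le K$, the $u$-th parcel created at a port has $r=\bar z_{ve}^{k-1}$ and $\gamma=1/(\sigma_fT_kg_u)$. Apply Lemma 1 at both ports of each channel, and use $t^2/T_k^2\le16\cdot4^{K-k}$. Then (5) becomes

$$\Phi(\bar z^k)+L(\xi,\bar\mu^k)+\sum_e\pi_e\bar d_e^k+\frac12\|\bar z^k-\xi\|^2\le\frac18\|\bar z^{k-1}-\xi\|^2+4^{K-k}Q(\pi). \tag{10}$$

We use (10) with four choices of $(\xi,\pi)$. The averages satisfy the hypotheses of Lemma 3. Also $L(x^*,\bar\mu^k)\ge U^*$ and $Q(\pi^*)\le384R$.

*Part (a).* Let $V_k=\|\bar z^k-x^*\|^2$. With $\xi=x^*$ and $\pi=\pi^*$, Lemma 3 and (10) give

$$V_k\le V_{k-1}/8+384\cdot4^{K-k}R .$$

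By induction, $V_k\le8^{-k}V_0+768\cdot4^{K-k}R$. Now $V_0\le2\sum_eW_e$, and $8^{-K}\le4/t^2\le\theta_e^2$ by (1). So $8^{-K}V_0\le2R$, and

$$V_K\le770R,\qquad V_{K-1}\le3088R .$$

Part (a) follows from $\sum_f(\bar x_f-x_f^*)^2/\kappa_f\le2V_K$. From now on $k=K$, and we omit that superscript.

*Part (b).* Let $\xi$ maximize $L(\cdot,\bar\mu)$, take $\pi=\pi^*$, and put $X=\|\bar z-\xi\|^2$. The triangle inequality gives $\|\bar z^{K-1}-\xi\|^2\le3(V_{K-1}+V_K+X)$. By Lemma 3 and (10),

$$D(\bar\mu)-U^*+\tfrac12(V_K+X)\le\tfrac38(V_{K-1}+V_K+X)+384R .$$

Thus $D(\bar\mu)-U^*\le1542R$. The lower bound is weak duality.

*Part (d).* Take $\xi=x^*$ and $\pi=\pi^*+\delta$. Lemma 3, (10) and $Q(\pi)\le2Q(\pi^*)+2Q(\delta)$ give

$$\sum_e\delta_e\bar d_e\le1154R+384\sum_e\theta_e^2\delta_e^2/\sigma_f .$$

Choosing $\delta_e=\sigma_f\bar d_e/(768\theta_e^2)$ yields

$$\sum_e\sigma_f\bar d_e^{\,2}/\theta_e^2\le1536\cdot1154\,R. \tag{11}$$

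Since $\bar y$ satisfies every constraint, $a_j\cdot\bar x-b_j\le\sum_{e\ni j}|\bar d_e|$. Part (d) follows from (11) and the Cauchy–Schwarz inequality.

*Part (c).* By (9) and $L(\bar x,\mu^*)\le U^*$,

$$U(\bar x)-U^*\le\sum_e\mu_j^*|\bar d_e|\le R^{1/2}\Big(\sum_e\sigma_f\bar d_e^{\,2}/\theta_e^2\Big)^{1/2},$$

which is $O(R)$ by (11).

For the other direction, take $\xi=x^*$ and $\pi_e=\sigma_f(x_f^*-x_f^0)$. By (8), $\Phi(\bar z)+\sum_e\pi_e\bar d_e\ge-U(\bar x)-V_K/2$. Then (10) gives

$$U^*-U(\bar x)\le V_{K-1}/8+192R\le578R .$$

Finally, $q_e=o(t)$ implies $\theta_e\to0$ by (1), so $R\to0$. Parts (a) and (b), with continuity of $D$, give the last assertion. ∎

## Appendix B: Proof of Theorem 2

Here $\Phi(z)=-U(x)$ and $\pi_e^*=a_e\mu_j^*$. By the first claim of Lemma 1, whose proof does not involve the weights, at most $2q_e$ parcels are created on channel $e$ in phase $K$. Since $T_K>t/4$, Lemma 2 gives

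$$-U(\bar x)+L(\xi,\bar\mu)+\sum_e\pi_e\bar d_e\le4\sum_e\frac{q_e}t\Big(\frac{(M_f-m_f)^2}{\gamma_f}+\gamma_f\pi_e^2\Big).$$

With $\xi=x^*$ and $\pi=0$, we get $U^*-U(\bar x)\le4R'$. With $\xi$ maximizing $L(\cdot,\bar\mu)$ and $\pi=\pi^*$, Lemma 3 gives $D(\bar\mu)-U^*\le4R'$.

With $\xi=x^*$ and $\pi=\pi^*+\delta$, Lemma 3 gives

$$\sum_e\delta_e\bar d_e\le8R'+8\sum_e\gamma_fq_e\delta_e^2/t .$$

The choice $\delta_e=t\bar d_e/(16\gamma_fq_e)$ yields $\sum_et\bar d_e^{\,2}/(\gamma_fq_e)\le256R'$. The remaining bounds follow by applying the Cauchy–Schwarz inequality to

$$U(\bar x)-U^*\le\sum_e\mu_j^*|\bar d_e|,\qquad a_j\cdot\bar x-b_j\le\sum_{e\ni j}|\bar d_e| .\qquad∎$$

## Appendix C: Proof of Corollary 1

*(i)* Let slot $s$ be the $i$-th of its phase. If $i\le\tau_e$, the lag is at most $\tau_e$ trivially. Otherwise the assumed report belongs to the same phase, with the same conclusion. For constant delay, $q_{ve,k}=\min\{T_k,\tau_e\}$, so $J_e\le2$.

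*(ii)* A lag of at least $\tau_e+m$ requires $m$ specified reports all to take longer than $\tau_e$ or be lost. This has probability at most $\exp(-p_em)$. Take a union bound over the $2|\mathcal E|$ ports and $t$ slots.

*(iii)* Suppose that every agent performs each slot $s'<s$ by time $s'$. At time $s$, every clock reads at least $s$. Consider a port whose last answered request was sent at time $t_0\le s$, with $t_0=0$ if there is none. The reply covers all slots $s'<t_0$. Hence the lag for slot $s$ is at most $s-t_0+1\le1+\alpha$, and slot $s$ is performed by time $s$.

If requests are answered within $\tau_e$, then at most $2\tau_e+1$ time passes between sending one request and receiving the answer to the next. So $\alpha\le\rho(2\tau_e+1)$ at all times, and P2 enforces the stated lag.

*(iv)* The rule enforces $q_e=1$, and so $J_e=1$. Once all agents have performed slot $s-1$ and those reports have arrived, every agent may perform slot $s$. Both progress claims follow by induction on $s$. ∎

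## Appendix D: Proof of Theorem 3

The network has one component for each pair $(\tau,p)=(\tau_i,p_i)$. Put $h=\lceil t/\tau\rceil$ and $n=2h$. The component has flows $1,\dots,n$, all served directly by the source. It has links $1,\dots,n-1$ of capacity $2p$, where link $l$ is shared by flows $l$ and $l+1$.

Let $I_f=[p/2,3p/2]$, $x_f^0=p$ and $U_f(x)=w_fx-x^2/2$, where

$$w_1=2p+\eta,\qquad w_n=2p,\qquad w_f=3p\quad(1<f<n),\qquad\eta=\pm p/4 .$$

These utilities are increasing on $I_f$. Define

$$x_f^*=p+(-1)^{f-1}\frac\eta n,\qquad\mu_l^*=p+(-1)^{l-1}\eta\Big(1-\frac ln\Big).$$

Every link is saturated and every price lies in $[3p/4,5p/4]$. Also $w_f-x_f^*=\mu_{f-1}^*+\mu_f^*$, with $\mu_0^*=\mu_n^*=0$. So this pair is primal-dual optimal.

Since $\sigma_f\in\{1/4,1/2\}$, we have $p^2\le W_e\le7p^2$. The component has fewer than $4h$ channels, and $\tau/t\le2/h$. For either sign of $\eta$, it therefore contributes at most $112p^2/h$ to $\sum_eW_e(\tau_e/t)^2$.

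Choose the signs uniformly and independently in the components. A flow $f>h$ is at least $2h$ channels away from flow 1, and $2h\tau>t$. Its rate at time $t$ is therefore independent of $\eta$, so its expected squared error is at least $(p/(4n))^2$. The $h$ such flows contribute at least $p^2/(64h)$.

Sum over the components and fix signs for which the expected error is at least its average. Since $1/(64\cdot112)>10^{-4}$, the theorem follows. ∎
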